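\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{clm}{Claim}
\newenvironment{proof}{\par\noindent{\bf Proof:~~}}{\hfill\(\square\)\par\medskip}
\newenvironment{proofof}[1]{\par\noindent{\bf Proof of {#1}:~~}}{\hfill\(\square\)\par\medskip}

\newcommand{\ex}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\Adv}{\mathrm{Adv}}
\newcommand{\FPR}{\mathrm{FPR}}
\newcommand{\FNR}{\mathrm{FNR}}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\cube}{\{\pm1\}}

\title{Impossibility results for fair representations\\ of locally compatible tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fair representation is meant to be built once and then used for many tasks. Lechner, Ben-David, Agarwal and Ananthakrishnan showed that this can fail for two tasks: if the groups have different success rates, no representation allows perfect accuracy on both tasks while forcing every classifier to satisfy Equalized Odds. They asked for quantitative bounds for multiple tasks.

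We prove that a much stronger failure can occur when no small set of tasks is in conflict. For all $r\le k$ we construct $k$ tasks, every $r$ of which share a perfectly accurate and perfectly fair representation. Yet on \emph{every} set of $n$ of these tasks, the average advantage of any representation over random guessing exceeds its average unfairness by at most $O(\sqrt{r\ln(ek/r)/n})$. In the example, any $r$ labels are independent unbiased bits within each group. Among such families the bound is optimal up to a constant factor, logarithm included, for all $r\geq4$ and all $n$ for which it is non-trivial.

For these families we also determine when exact fairness is guaranteed to be consistent with near-perfect accuracy. The threshold is $r/k=1/2$ if the designer knows the marginal data distribution, and $r/k=1$ otherwise.
\end{abstract}

\section{Introduction}

A data curator who cannot supervise the users of the data may try to release it in a form that does not permit discrimination. This is the program of fair representation learning \cite{zemel,madras}, and much of its appeal is that one release might serve many prediction tasks.

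Lechner et al.\ \cite{lechner} identified a limit to this program. Take two different\footnote{For this statement, labelings that are equal or complementary should be counted as one task.} tasks over the same marginal distribution, and suppose that in one of them the groups have different success rates. Their Theorem~1 says that no representation allows perfect prediction of both labels while making all classifiers satisfy Equalized Odds (EO) for both. In their conclusion they ask for quantitative trade-offs, and for bounds on what a representation can guarantee for multiple tasks in terms of the relations between those tasks.

Their theorem leaves a curator some reasons for hope. It rules out only perfect accuracy with perfect fairness. It needs a gap in success rates. Its obstruction can also be detected by inspecting two tasks. A curator might therefore check that all pairs of tasks, or all small sets of tasks, are free of conflict, and expect a reasonably good shared representation to exist. We study what such a check guarantees.

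\subsection{What are \textit{compatible tasks}?}

We call a set of tasks compatible if some representation is perfectly accurate for each of them and makes every classifier EO fair for each of them. The guarantee that a local check provides depends on two aspects of the setup.

\begin{description}
\item[The assumption on small sets of tasks] A family of $k$ tasks is \emph{$r$-compatible} if each task has equal success rates and every $r$ tasks are compatible. It is \emph{$r$-independent} if, in addition, every $r$ labels are independent unbiased bits. In that case no $r$ labels show any dependence, either on each other or on the group.
\item[The knowledge of the designer] The representation may be fitted to a known marginal distribution, or it may have to be fair under every marginal that satisfies the assumption.
\end{description}

Local compatibility does not imply global compatibility, since group membership could be the parity of all $k$ labels. That example is harmless, though: hiding one label restores fairness. The question is whether local compatibility always leaves room for a repair of this kind.

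\subsection{Our results}

The \emph{advantage} of a representation on a task is $0$ if it allows nothing better than guessing and $1$ if it allows perfect prediction. Its \emph{unfairness} is the largest EO violation of a classifier that uses it. Releasing the raw data with probability $\eta$, and nothing otherwise, gives advantage $\eta$ with unfairness at most $\eta$. We measure the gain over this trivial representation. Throughout the paper,
\[
\kappa=\kappa(k,r)=r\ln(ek/r).
\]

\begin{enumerate}
\item \emph{The impossibility of passing from local to global compatibility.} There is an $r$-independent family in which, on every set of $n$ tasks and for every representation,
\[
\text{average advantage}\ \le\ \text{average unfairness}+12\sqrt{\kappa/n}
\]
(Theorem~\ref{thm:main}). Thus any $r$ tasks can be served perfectly, while on any $n\gg\kappa$ tasks the trivial representation is asymptotically optimal. On such a set, an average accuracy of $99\%$ forces an average unfairness of $0.98-o(1)$, where the largest possible value is $1$.

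\item \emph{The optimality of this example.} For $r\ge4$ and every $n\le k$, every $r$-independent family contains $n$ tasks that share an exactly fair representation with advantage $\Omega(\min\{1,\sqrt{\kappa/n}\})$ (Theorem~\ref{thm:match}). Hence serving all tasks with a small advantage $\epsilon$ takes $\Theta(1+\epsilon^2k/\kappa)$ fair representations in the worst case.

\item \emph{The value of knowing the marginal.} If a representation of all $k$ tasks must be exactly fair under every $r$-independent marginal, its optimal advantage is $\Theta(\sqrt{r/k})$, without the logarithm. Near-perfect accuracy then needs $r/k\to1$. With a known marginal the threshold is $r/k=1/2$ (Theorems~\ref{thm:half} and~\ref{thm:unknown}).
\end{enumerate}

For the larger class of $r$-compatible families with a known marginal, our upper and lower bounds differ by a factor of order $\sqrt{\ln(ek/r)}$. We do not close that gap.

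\medskip
\noindent{\bf Paper road map:} Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:setup} gives the definitions. Section~\ref{sec:main} constructs the example and Section~\ref{sec:match} proves it optimal. Section~\ref{sec:marginal} compares known and unknown marginals, and Section~\ref{sec:concl} concludes. Proofs not given in these sections are in the appendix.

\section{Related Work}\label{sec:related}

The closest work is \cite{lechner}, whose notion of adversarial fairness we use. Besides the two-task theorem, that paper shows that individually fair features can be jointly unfair, and attributes this to the difference between pairwise and joint independence. Our question comes from applying this observation to tasks. For tasks, it is not enough that the vector of labels reveals the group, because the designer may release any function of the data.

Several quantitative limits on fair representations are known. Zhao and Gordon \cite{zhao} bound the error under demographic parity from below by the gap in success rates. Matsui Smola and Smola \cite{smola} bound the predictive signal of a representation by its violations of demographic parity and EO, divided by that gap. These bounds concern one task and are vacuous when the gap is zero, as it is throughout this paper. Shen et al.\ \cite{shen} show that a representation which nearly hides the group is approximately EO fair for every task that it predicts well. Our example shows that there may be no such representation for a large set of tasks, although there is a perfect one for every small set. Dwork and Ilvento \cite{dwork} study failures of fairness when separately designed classifiers are composed. We know of no earlier bound on the best shared representation of locally compatible tasks.

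Our assumptions have familiar counterparts. The label distributions of the two groups in an $r$-compatible family are $r$-wise indistinguishable in the sense of \cite{bivw}, and exact fairness is a form of perfect privacy \cite{rassouli}. Hiding a secret in the choice of a coset of a code is a standard idea in secret sharing. We need more than distance between two cosets, namely a separation of convex hulls. The way we obtain it is in the spirit of Kashin's theorem \cite{kashin}, by which two randomly rotated cross-polytopes have a small intersection.

Our positive results start by adding noise to the labels. The smoothing of codes and of distributions with limited independence is well studied \cite{bazzi-cosets,bazzi-small,pathegama}. In particular, the scale $\sqrt{r\log(k/r)/k}$ appears in Bazzi's bounds for covering most of the cube \cite{bazzi-small}. Correcting small Fourier coefficients by mixing goes back to Alon et al.\ \cite{agm}. Our correction must equalize the joint law of the output and each label, while remaining a probability distribution for every individual input. Section~\ref{sec:marginal} uses an entropy argument from \cite{bhangale} and squared Krawtchouk polynomials, as in Tiet\"av\"ainen's covering radius bound \cite{tiet,bazzi-tight}. The negative part of Theorem~\ref{thm:half} is a sphere-covering argument. A closely related obstruction below degree $k/2$ is known for polynomial approximation on the cube \cite{ikv}.

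\section{Formal Setup}\label{sec:setup}

A finite domain $X$ is partitioned into groups $A$ and $D$, and $G(x)$ denotes the group of $x$. A \emph{family of tasks} consists of a marginal distribution $P$ on $X$ and labeling rules $t_1,\dots,t_k:X\to\cube$. For $x\sim P$ we write $Y=(t_1(x),\dots,t_k(x))$, and $Y_S$ for its restriction to $S\subseteq[k]$. The law of $Y$ in group $g$ is $\mu_g$. We assume that, in each task, every combination of group and label has positive probability.

A \emph{representation} is a randomized map $F$ from $X$ to a finite set, and $Z=F(x)$ is its output. It may depend on the group and on all labels. The representations in \cite{lechner} are deterministic, so our impossibility results apply to them. Our positive results use randomness; they give deterministic maps if each instance carries an independent uniform seed.

We write $u$ for the uniform distribution on $\cube^k$, $\|\cdot\|$ for the norm of $L^2(u)$, and $s\circ y$ for the coordinatewise product. The characters are $\chi_T(y)=\prod_{i\in T}y_i$, and a function has degree at most $d$ if it is a linear combination of characters with $|T|\le d$. Functions of degree at most one are \emph{affine}. A distribution $\mu$ on $\cube^k$ is \emph{$r$-wise uniform} if every $r$ coordinates are uniform. Equivalently, $\ex_\mu f=\ex_u f$ for all $f$ of degree at most $r$.

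\subsection{Fairness and accuracy of a representation}

For a $\cube$-valued classifier $h(Z)$ and a given task, let $\FPR_g$ and $\FNR_g$ be the false positive and false negative rates in group $g$. Without a subscript, the rates refer to the whole population.

\begin{defn}[Adversarial EO unfairness \cite{hardt,lechner}]
The unfairness of $F$ on task $i$ is
\[
U_i(F)=\max_h\Big(\tfrac12|\FNR_A-\FNR_D|+\tfrac12|\FPR_A-\FPR_D|\Big).
\]
We say that $F$ is fair for task $i$ if $U_i(F)=0$.
\end{defn}

\begin{defn}[Advantage]
The advantage of $F$ on task $i$ is $\Adv_i(F)=\max_h(1-\FPR-\FNR)$.
\end{defn}

If $Y_i$ is unbiased, then $\Adv_i(F)=\max_h\ex[h(Z)Y_i]$, and the best attainable accuracy is $(1+\Adv_i(F))/2$. For non-empty $S\subseteq[k]$ we write $U_S(F)$ and $\Adv_S(F)$ for the averages over $i\in S$.

\subsection{Notions of compatibility}

A non-empty set $S$ of tasks is \emph{compatible} if some $F$ has $U_S(F)=0$ and $\Adv_S(F)=1$. For two tasks, these are the requirements in Theorem~1 of \cite{lechner}. Task $i$ has \emph{equal success rates} if $Y_i$ is independent of $G$.

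\begin{clm}\label{clm:basic}
Suppose that every task has equal success rates. Then $F$ is fair for task $i$ if and only if $(Z,Y_i)$ has the same law in both groups. A set $S$ is compatible if and only if $Y_S$ is independent of $G$.
\end{clm}

\begin{proof}
By considering classifiers that accept a single output, we see that $U_i(F)=0$ exactly when the law of $Z$ given $(Y_i,G)$ does not depend on $G$. With equal success rates this is the first statement. If $S$ is compatible, then $Z$ is independent of $G$ and almost surely determines $Y_S$. Conversely, if $Y_S$ is independent of $G$, take $Z=Y_S$.
\end{proof}

\begin{defn}[Local compatibility]
A family is \emph{$r$-compatible} if $Y_S$ is independent of $G$ whenever $|S|\le r$. It is \emph{$r$-independent} if both $\mu_A$ and $\mu_D$ are $r$-wise uniform.
\end{defn}

Every $r$-independent family is $r$-compatible. Both properties pass to subfamilies.

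\section{Can locally compatible tasks share a fair representation?}\label{sec:main}

We show that in general they cannot, even approximately, and even if the designer may choose which tasks to serve and ignore fairness on all the others.

\begin{thm}\label{thm:main}
For all $1\le r\le k$ there is an $r$-independent family of $k$ tasks, with groups of equal probability, such that for every non-empty $S\subseteq[k]$ and every representation $F$,
\[
\Adv_S(F)\le U_S(F)+12\sqrt{\frac{\kappa}{|S|}}.
\]
\end{thm}

Under a fair representation, the conditional mean of the label vector given the output is the same in both groups. It therefore lies in the convex hulls of the label vectors of both groups. We will choose these two hulls so that all their common points are close to the origin.

We need two lemmas. The first is Varshamov's classical bound, whose proof is recalled in the appendix.

\begin{lem}\label{lem:code}
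For $1\le r\le k$ there is a subgroup $C$ of $(\cube^k,\circ)$ whose uniform distribution is $r$-wise uniform and for which $|C|\le\sum_{j\le r}\binom kj\le e^\kappa$.
\end{lem}

\begin{lem}\label{lem:hulls}
Let $E,E'\subseteq\cube^n$ be non-empty sets of at most $N$ points each, and let $s$ be uniform in $\cube^n$. Then
\[
\ex_s\ \sup_{a\in\conv(E),\ d\in\conv(s\circ E')}\big(\|a+d\|_1-\|a-d\|_1\big)\le4\sqrt{2n\ln N}.
\]
\end{lem}

\begin{proofof}{Lemma~\ref{lem:hulls}}
We use two standard facts \cite[Lemmas 26.8 and 26.9]{ssbd}. Massart's lemma gives $\ex_s\max_{v\in E}\langle s,v\rangle\le\sqrt{2n\ln N}$, and likewise for $E'$ and $-E'$. The contraction lemma says that, for bounded $V\subseteq\mathbb R^n$ and $1$-Lipschitz $\phi:\mathbb R\to\mathbb R$,
\[
\ex_s\sup_{v\in V}\sum_is_i\phi(v_i)\le\ex_s\sup_{v\in V}\langle s,v\rangle .
\]
Write $d=s\circ v$ with $v\in\conv(E')$. Checking the two values of each $s_i$ gives
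\[
\|a+d\|_1-\|a-d\|_1=\sum_is_i|a_i+v_i|-\sum_is_i|a_i-v_i| .
\]
Apply the contraction lemma to the first term with $\phi=|\cdot|$ and $V=\conv(E)+\conv(E')$, and to the second with $\phi=-|\cdot|$ and $V=\conv(E)-\conv(E')$. A linear function attains its maximum over a polytope at a vertex. By Massart's lemma, each of the two expected suprema is therefore at most $2\sqrt{2n\ln N}$.
\end{proofof}

One random shift of a code would handle one set $S$. To handle all sets at once we give each group many independent shifts.

\medskip
\begin{proofof}{Theorem~\ref{thm:main}}
Take $C$ from Lemma~\ref{lem:code} and put $J=k^2$. Let $P$ be uniform on $X=\{A,D\}\times[J]\times C$. Draw $2J$ independent uniform vectors $s_{g,j}\in\cube^k$, and give the instance $(g,j,c)$ the label vector $s_{g,j}\circ c$. Shifts and mixtures preserve $r$-wise uniformity, so the family is $r$-independent for every outcome.

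Fix $S$ and let $n=|S|$. For a representation $F$ define
\[
a(z)=\ex[Y_S\mathbf 1_{Z=z}\mid A],\qquad d(z)=\ex[Y_S\mathbf 1_{Z=z}\mid D],
\]
and let
\[
\Psi_S=\sup_F\sum_z\big(\|a(z)+d(z)\|_1-\|a(z)-d(z)\|_1\big).
\]

\emph{Step 1: $\Psi_S$ controls the trade-off.} The labels are unbiased and the groups are equally likely, so $\sum_z|a_i(z)+d_i(z)|=2\Adv_i(F)$. For the classifier $h(z)=\mathrm{sign}(a_i(z)-d_i(z))$, with ties broken arbitrarily,
\begin{align*}
\sum_z|a_i(z)-d_i(z)|&=\ex[h(Z)Y_i\mid A]-\ex[h(Z)Y_i\mid D]\\
&=(\FPR_D-\FPR_A)+(\FNR_D-\FNR_A)\le2U_i(F).
\end{align*}
Summing over $i\in S$, we get for every $F$
\begin{equation}\label{eq:psi}
2n\big(\Adv_S(F)-U_S(F)\big)\le\Psi_S .
\end{equation}

\emph{Step 2: the expectation of $\Psi_S$.} Let $E_g$ be the support of $Y_S$ in group $g$. It has at most $J|C|$ points, and $0\in\conv(E_g)$ because the labels are unbiased. Let $M\ge0$ be the supremum of $\|a+d\|_1-\|a-d\|_1$ over $a\in\conv(E_A)$ and $d\in\conv(E_D)$.

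Put $m(z)=\max_g\pr[Z=z\mid g]$, and ignore outputs with $m(z)=0$. The vector $a(z)/m(z)$ is a non-negative combination of points of $E_A$ with total weight at most one, so it lies in $\conv(E_A)$. In the same way $d(z)/m(z)\in\conv(E_D)$. Since $\sum_zm(z)\le2$, we obtain $\Psi_S\le2M$.

Multiplying all the vectors $s_{D,j}$ by one further independent uniform vector does not change the joint law of the shifts. Conditioning on the original shifts and applying Lemma~\ref{lem:hulls} to this further vector gives
\[
\ex\Psi_S\le8\sqrt{2n\ln(J|C|)}\le8\sqrt{6n\kappa}.
\]
Here we used $\kappa\ge\ln(ek)$, which holds because $r\ln(ek/r)$ increases on $[1,k]$.

\emph{Step 3: all sets simultaneously.} The domain $X$, and hence the set of representations, does not depend on the shifts. Fix $F$ and change one shift of group $A$. This changes the labels of a $1/J$ fraction of that group, so the vectors $a(z)$ change by at most $2n/J$ in total $\ell_1$ norm. The same is true for $D$. Therefore one shift changes $\Psi_S$ by at most $4n/J$.

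McDiarmid's inequality \cite{mcdiarmid} states that a function of $\ell$ independent variables, each of which can change it by at most $\beta$, exceeds its mean by $\tau$ or more with probability at most $\exp(-2\tau^2/(\ell\beta^2))$. Thus
\[
\pr\big[\Psi_S\ge\ex\Psi_S+4\sqrt n\big]\le e^{-J/n}\le e^{-k}.
\]
Since $2^ke^{-k}<1$, some choice of shifts satisfies $\Psi_S\le8\sqrt{6|S|\kappa}+4\sqrt{|S|}$ for all non-empty $S$. The theorem follows from \eqref{eq:psi}, as $\kappa\ge1$ and $4\sqrt6+2<12$.
\end{proofof}

\section{How many tasks can one fair representation serve?}\label{sec:match}

The logarithm in Theorem~\ref{thm:main} came from counting codewords, so one might suspect that a better example would remove it. The next theorem shows that no $r$-independent example can, once $r\geq4$.

\begin{thm}\label{thm:match}
Let $4\le r\le k$ and $1\le n\le k$. Every $r$-independent family of $k$ tasks has a set $S$ of $n$ tasks and a representation $F$ such that, for every $i\in S$,
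\[
U_i(F)=0\qquad\text{and}\qquad\Adv_i(F)\ge\frac1{52}\min\Big\{1,\sqrt{\frac\kappa n}\Big\}.
\]
\end{thm}

We begin with the representation that flips each label independently with probability $(1-\rho)/2$, where $0<\rho\le1$. On label vector $y$ it outputs $z$ with probability $2^{-k}K_\rho(z,y)$, where
\[
K_\rho(z,y)=\prod_{i=1}^k(1+\rho z_iy_i)=\sum_T\rho^{|T|}\chi_T(z)\chi_T(y).
\]
Let $\mu$ be $r$-wise uniform with $r\geq 2$. For an affine function $f$, define the error
\begin{equation}\label{eq:R}
R^\mu_\rho f(z)=\ex_{y\sim\mu}[K_\rho(z,y)f(y)]-\ex_{y\sim u}[K_\rho(z,y)f(y)]=\sum_{|T|\ge r}\rho^{|T|}\,\ex_\mu[f\chi_T]\,\chi_T(z).
\end{equation}
The second equality holds because $f\chi_T$ has degree at most $r$ when $|T|<r$, while $\ex_u[f\chi_T]=0$ when $|T|\ge2$.

Our first lemma shows that this error is small. The second removes it entirely, at a small cost in advantage.

\begin{lem}\label{lem:smooth}
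Let $\mu$ be $r$-wise uniform on $\cube^k$, where $4\le r\le k$, and put $b=\lfloor r/2\rfloor$. If $\rho^2\le b\ln(k/b)/(4k)$, then every affine $f$ satisfies
\[
\|R^\mu_\rho f\|^2\le e^{-b}(b/k)^{b/2}\|f\|^2\le e^{-b}\,\frac bk\,\|f\|^2 .
\]
\end{lem}

\begin{proofof}{Lemma~\ref{lem:smooth}}
Fix $I\subseteq[k]$, and let $B$ range over the $b$-element subsets of $[k]\setminus I$. The functions $\chi_{I\cup B}$ are orthonormal in $L^2(\mu)$, since the product of two different ones is a non-constant character of degree at most $2b\le r$. Bessel's inequality gives
\[
\sum_B\big(\ex_\mu[f\chi_{I\cup B}]\big)^2\le\ex_\mu f^2=\|f\|^2 .
\]
Every $T$ with $|T|\ge r$ is such a union $I\cup B$. Hence, by \eqref{eq:R},
\[
\|R^\mu_\rho f\|^2\le\sum_I\rho^{2|I|+2b}\|f\|^2=\rho^{2b}(1+\rho^2)^k\|f\|^2\le\big(\rho^2e^{\rho^2k/b}\big)^b\|f\|^2 .
\]
Put $L=\ln(k/b)$. The inequality $x\le e^{x-1}$ gives $\rho^2e^{\rho^2k/b}\le e^{-L}(L/4)e^{L/4}\le e^{-1-L/2}$. This proves the first bound, and the second follows from $b\ge2$.
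\end{proofof}

\begin{lem}\label{lem:repair}
Consider an $r$-independent family of $k$ tasks with $3\le r\le k$. Suppose that $\delta>0$ and that $\|R^{\mu_g}_\rho f\|^2\le\delta\|f\|^2$ for both groups and all affine $f$. Put $\sigma=\sqrt{(k+1)\delta}$. Then some representation is fair for all $k$ tasks and has advantage at least $\rho/(1+2\sigma)$ on each.
\end{lem}

\begin{proofof}{Lemma~\ref{lem:repair}}
For $y\in\cube^k$ let $\ell_y$ be the affine function $y'\mapsto1+\langle y,y'\rangle$, and set
\[
e_g(z,y)=R_\rho^{\mu_g}\ell_y(z).
\]
This is affine in $y$. By \eqref{eq:R} and $\|\ell_y\|^2=k+1$, we have for every $y$
\begin{equation}\label{eq:e1}
\ex_{z\sim u}\,e_g(z,y)=0,\qquad\ex_{z\sim u}\,e_g(z,y)^2\le\sigma^2 .
\end{equation}
Pairwise uniformity gives $\ex_{y\sim\mu_g}[f(y)\ell_y]=f$ for every affine $f$. Applying the linear map $R_\rho^{\mu_g}$ yields
\begin{equation}\label{eq:e2}
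\ex_{y\sim\mu_g}[f(y)e_g(z,y)]=R_\rho^{\mu_g}f(z).
\end{equation}

Subtracting $e_g$ from $K_\rho$ thus cancels the error, but it may create negative probabilities. To prevent this we add a term that is common to the two groups. Let
\[
w(z,y)=\frac1{4\sigma}\sum_{g\in\{A,D\}}\big(e_g(z,y)^2+e_g(-z,y)^2\big),\qquad c(z,y)=2\sigma+w(z,y)-\ex_{z'\sim u}w(z',y).
\]
The function $c$ is even in $z$, has degree at most two in $y$, and satisfies $\ex_{z\sim u}c(z,y)=2\sigma$. By \eqref{eq:e1} we have $\ex_{z'}w(z',y)\le\sigma$, so for each $g$
\[
c(z,y)\ge\sigma+\frac{e_g(z,y)^2}{4\sigma}\ge|e_g(z,y)| .
\]
It follows that
\[
p_g(z\mid y)=2^{-k}\,\frac{K_\rho(z,y)-e_g(z,y)+c(z,y)}{1+2\sigma}
\]
is a probability distribution over $z\in\cube^k$ for every $g$ and $y$. On an instance of group $g$ with labels $y$, let $F$ sample from it.

Let $f$ be affine. The function $c(z,\cdot)f$ has degree at most $3\le r$, so it has the same mean under $\mu_g$ and $u$. Together with \eqref{eq:R} and \eqref{eq:e2} this gives
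\begin{equation}\label{eq:law}
\ex[f(Y)\mathbf 1_{Z=z}\mid g]=2^{-k}\,\frac{\ex_{y\sim u}[K_\rho(z,y)f(y)]+\ex_{y\sim u}[c(z,y)f(y)]}{1+2\sigma}.
\end{equation}
The right side does not depend on $g$. Taking $f=(1\pm y_i)/2$ shows, by Claim~\ref{clm:basic}, that $F$ is fair for task $i$.

Finally take $f=y_i$, multiply \eqref{eq:law} by $z_i$, and sum over $z$. The first expectation in the numerator is $\rho z_i$. The second is even in $z$ and contributes nothing to the sum. Hence $\ex[Z_iY_i]=\rho/(1+2\sigma)$.
\end{proofof}

When $n$ is large, these lemmas can be applied to any $n$ tasks. When $n$ is small we choose the tasks at random.

\medskip
\begin{proofof}{Theorem~\ref{thm:match}}
If $n\le r$, any $n$ tasks are compatible, so assume $n>r$. Put $b=\lfloor r/2\rfloor\geq2$ and $L=\ln(k/b)\ge\ln2$. We have $r\le5b/2$ and $\ln(ek/r)\le L+\ln(e/2)\le3L/2$. Thus $\kappa\le4bL$.

\begin{itemize}
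\item Case 1: $n\ge be^{L/3}$. Take any $n$ tasks and let $\rho^2=b\ln(n/b)/(4n)$. Then $\rho^2\ge bL/(12n)\ge\kappa/(48n)$. By Lemma~\ref{lem:smooth}, applied to this subfamily, Lemma~\ref{lem:repair} holds with $\sigma^2=(n+1)e^{-b}b/n\le1$. The advantage is at least $\rho/3\ge\frac1{21}\sqrt{\kappa/n}$.

\item Case 2: $n<be^{L/3}$. Let $\rho^2=\min\{1,bL/(4n)\}$, and define
\[
W_g(S)=\sum_{\emptyset\ne T\subseteq S}\rho^{2|T|}(\ex_{\mu_g}\chi_T)^2 .
\]
A uniformly random set $S$ of size $n$ contains a given $T$ with probability at most $(n/k)^{|T|}$. Put $\rho_0^2=\rho^2n/k\le bL/(4k)$. Lemma~\ref{lem:smooth}, applied to the constant function $1$, gives
\[
\ex_SW_g(S)\le\|R^{\mu_g}_{\rho_0}1\|^2\le e^{-b-L}.
\]
Fix $S$ with $W_A(S)+W_D(S)\le2e^{-b-L}$, and let $R_g$ be the operator \eqref{eq:R} for the law of $Y_S$ in group $g$, with parameter $\rho$. Then $\|R_g1\|^2\le W_g(S)$, and for $i\in S$,
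\[
\|R_gy_i\|^2=\sum_{T\subseteq S,\ |T|\ge r}\rho^{2|T|}\big(\ex_{\mu_g}\chi_{T\triangle\{i\}}\big)^2\le\rho^{-2}W_g(S).
\]
By the triangle and Cauchy--Schwarz inequalities, Lemma~\ref{lem:repair} applies to $S$ with $\delta=2(n+1)\rho^{-2}e^{-b-L}$. Since $bL\ge2\ln2$, we have $\rho^{-2}\le3n$. Therefore
\[
\sigma^2=(n+1)\delta\le24n^3e^{-b-L}\le24b^3e^{-b}\le36 .
\]
The advantage is at least $\rho/13$, and $\rho\ge\frac14\min\{1,\sqrt{\kappa/n}\}$.
\end{itemize}
In both cases the stated bound follows.
\end{proofof}

Together, the two theorems determine the worst-case trade-off between accuracy, fairness and the number of tasks served. The implied constants below are absolute.

\begin{cor}\label{cor:frontier}
Let $4\le r\le k$, $1\le n\le k$ and $0\le\eta\le1/2$. With the infimum taken over $r$-independent families of $k$ tasks,
\[
\inf\ \sup\big\{\Adv_S(F):|S|=n,\ U_S(F)\le\eta\big\}=\eta+\Theta\Big(\min\Big\{1,\sqrt{\frac{r\ln(ek/r)}n}\Big\}\Big).
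\]
\end{cor}

\begin{proofof}{Corollary~\ref{cor:frontier}}
The upper bound follows from Theorem~\ref{thm:main} and $\Adv_S\le1$. For the lower bound, release $x$ with probability $\eta$, and otherwise use the representation of Theorem~\ref{thm:match}, indicating which was done. The unfairness on $S$ is at most $\eta$. The advantage is at least $\eta+\frac{1-\eta}{52}\min\{1,\sqrt{\kappa/n}\}$.
\end{proofof}

A curator might instead prepare several representations and give each user access to just one of them. Say that $F$ \emph{$\epsilon$-serves} task $i$ if $U_i(F)=0$ and $\Adv_i(F)\ge\epsilon$.

\begin{cor}\label{cor:count}
Let $4\le r\le k$ and $0<\epsilon\le1/52$. In the worst case over $r$-independent families, the number of representations needed to $\epsilon$-serve all $k$ tasks is $\Theta(1+\epsilon^2k/\kappa)$.
\end{cor}

\section{Known marginal vs.\ unknown marginal}\label{sec:marginal}

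Lechner et al.\ \cite{lechner} argue that fairness guarantees depend on access to the data distribution. The correction in Lemma~\ref{lem:repair} uses such access. We now measure its value when one representation has to serve all $k$ tasks.

\subsection{Near-perfect accuracy with a known marginal}

\begin{thm}\label{thm:half}
\begin{enumerate}
\item Let $3\le r\le k/2$. Every $r$-independent family of $k$ tasks has a representation that is fair for all tasks and has advantage at least
\[
1-\frac{k-2r+7\ln(k+1)}{2r}
\]
on each of them.
\item For every $0<\theta<1/2$ there is a $\gamma>0$ such that, whenever $1\le r\le\theta k$, some $r$-independent family satisfies $\Adv_{[k]}(F)\le1-\gamma(1-U_{[k]}(F))$ for all $F$.
\end{enumerate}
\end{thm}

For $r>k/2$ the first part can be used with $\lfloor k/2\rfloor$ in place of $r$. So if $k\to\infty$ and $r/k\to\theta$, then exact fairness with advantage $1-o(1)$ is guaranteed for $r$-independent families if and only if $\theta\ge1/2$.

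\subsection{The optimal representation for an unknown marginal}

Now fix the domain $X=\{A,D\}\times\cube^k$ with labeling rules $t_i(g,y)=y_i$, and let the marginal vary. We call a marginal $r$-compatible or $r$-independent if the resulting family is. Define
\[
\lambda(k,r)=\max\Big\{\ex_{y\sim u}\Big[q(y)\,\frac1k\sum_iy_i\Big]\ :\ q\ge0,\ \ex_uq=1,\ \deg q\le r-1\Big\}.
\]

\begin{thm}\label{thm:unknown}
Let $3\le r<k$.
\begin{enumerate}
\item There is a single representation, which does not use the group, that under every $r$-compatible marginal is fair for all tasks and has advantage at least $\lambda(k,r)$ on each.
\item If $F$ is fair for all tasks under every $r$-independent marginal, then $\Adv_{[k]}(F)\le\lambda(k,r)$ under each such marginal.
\item For an absolute constant $c_0>0$,
\[
\frac13\sqrt{\frac rk}\le\lambda(k,r)\le2\sqrt{\frac rk}\qquad\text{and}\qquad\frac{r-1}k\le\lambda(k,r)\le1-c_0\Big(1-\frac rk\Big)^2+\frac2k .
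\]
\end{enumerate}
\end{thm}

The first two parts identify the optimum exactly, and the third collects estimates obtained from standard facts about polynomials. For $r$-independent families with $r\ge4$, knowing the marginal thus improves the worst-case advantage by a factor of $\Theta(\sqrt{\ln(ek/r)})$. It also halves the value of $r$ needed for near-perfect accuracy.

The representation in the first part depends only on the labels, so it can be applied to any $n>r$ tasks of any $r$-compatible family. It gives advantage at least $\frac13\sqrt{r/n}$. With Theorem~\ref{thm:main}, this shows that $r$-compatibility guarantees a fair representation with constant advantage on all $k$ tasks if and only if $r=\Omega(k)$.

The separation between known and unknown marginals depends on requiring \emph{exact} fairness. The logarithmic gain can be recovered without knowing the marginal, if a small violation is allowed.

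\begin{clm}\label{clm:approx}
Let $4\le r\le k$, $b=\lfloor r/2\rfloor$ and $\rho^2=b\ln(k/b)/(4k)$. Under every $r$-independent marginal, flipping each label independently with probability $(1-\rho)/2$ gives, on every task, advantage at least $\frac14\sqrt{\kappa/k}$ and unfairness at most $(b/k)^{b/4}$.
\end{clm}

\section{Conclusion}\label{sec:concl}

The obstruction to shared fair representations found in \cite{lechner} involves two tasks and a gap in success rates. We showed that neither a gap nor a conflict among few tasks is needed for a shared representation to fail. Every $r$ tasks may be perfectly compatible while, on every set of many more than $r\ln(ek/r)$ tasks, nothing substantially improves on releasing the raw data of a random fraction of the population. For $r$-independent families with $r\ge4$, we determined the worst-case improvement up to a constant factor.

Several questions remain. For general $r$-compatible families with a known marginal and $3\le r<k$, the worst-case fair advantage on all tasks lies between $\frac13\sqrt{r/k}$ and $12\sqrt{r\ln(ek/r)/k}$, and we do not know its order. Theorem~\ref{thm:match} does not cover $r\le3$. Finally, our example is probabilistic, and we have not addressed whether the corrected representation can be sampled efficiently.

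\newpage
\section*{Appendix}
\subsection*{Proofs}

\begin{proofof}{Lemma~\ref{lem:code}}
Let $N_0=\sum_{j\le r-1}\binom{k-1}j$, and let $m$ be the least integer with $2^m>N_0$. Choose $v_1,\dots,v_k\in\mathbb F_2^m$ in turn, so that none is a sum of at most $r-1$ earlier ones (including the empty sum). Each step excludes at most $N_0$ vectors, so this is possible. Every $r$ of the vectors are then linearly independent. Hence the uniform distribution on the group
\[
C=\big\{((-1)^{\langle v_i,\xi\rangle})_{i\le k}:\xi\in\mathbb F_2^m\big\}
\]
is $r$-wise uniform. By Pascal's rule, $|C|\le2N_0\le\sum_{j\le r}\binom kj$, and this sum is at most $(ek/r)^r$.
\end{proofof}

\begin{proofof}{Corollary~\ref{cor:count}}
In the family of Theorem~\ref{thm:main}, a representation can $\epsilon$-serve at most $144\kappa/\epsilon^2$ tasks. This gives the lower bound.

For the upper bound we serve tasks in rounds. Suppose $k'$ tasks remain. If $k'\le r$, one representation serves them all. Otherwise Theorem~\ref{thm:match} provides one that serves $\min\{k',\lfloor\kappa(k',r)/(52\epsilon)^2\rfloor\}$ of them. Every round except the last therefore removes $\Omega(\kappa(k',r)/\epsilon^2)$ tasks.

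While $k'\ge\sqrt{kr}$ we have $\kappa(k',r)\ge\kappa/2$, so there are $O(1+\epsilon^2k/\kappa)$ such rounds. After that we use $\kappa(k',r)\ge r$, which gives $O(1+\epsilon^2\sqrt{k/r})$ further rounds. Finally $\sqrt{k/r}\le2k/\kappa$, because $\ln(ex)\le2\sqrt x$ for $x\ge1$.
\end{proofof}

\begin{proofof}{Theorem~\ref{thm:half}}
\begin{enumerate}
\item Let $\mu$ be $r$-wise uniform. We first bound its collision probability, following \cite{bhangale}. Let $\nu$ be the law of the first $2r$ coordinates, and let $y^{(i)}$ denote $y$ with coordinate $i$ flipped. Fourier expansion gives
\[
0\le2^{2r}\sum_y\sum_{i=1}^{2r}\nu(y)\nu(y^{(i)})=\sum_{T\subseteq[2r]}(2r-2|T|)(\ex_\nu\chi_T)^2\le2r-2\sum_{T\ne\emptyset}(\ex_\nu\chi_T)^2,
\]
since the terms with $1\le|T|\le r$ vanish. By Parseval's identity, $2^{2r}\sum_y\nu(y)^2\le r+1$. Also $\sum_y\mu(y)^2\le\sum_y\nu(y)^2$, because $\nu$ is a marginal of $\mu$.

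An affine $f$ satisfies $f(y)^2\le(k+1)\|f\|^2$ at every point. By \eqref{eq:R} and Parseval's identity,
\[
\|R^\mu_\rho f\|^2\le\rho^{2r}\,2^k\sum_y\mu(y)^2f(y)^2\le\rho^{2r}2^{k-2r}(k+1)^2\|f\|^2 .
\]
Choose $\rho$ with $\rho^{2r}=2^{2r-k}(k+1)^{-5}$. Lemma~\ref{lem:repair} applies with $\sigma=1/(k+1)$ and gives advantage at least
\[
\rho-2\sigma\ge1-\frac{(k-2r)\ln2+5\ln(k+1)}{2r}-\frac2{k+1}\ge1-\frac{k-2r+7\ln(k+1)}{2r}.
\]

\item Let $H$ be the binary entropy function, and choose $0<\gamma<1/2$ with $H(\theta)+H(\gamma)<1$. The group $C$ of Lemma~\ref{lem:code} has at most $2^{kH(\theta)}$ points, and a Hamming ball of radius $\gamma k$ has at most $2^{kH(\gamma)}$. So some $s$ has distance more than $\gamma k$ from $C$. As $C$ is a group, the sets $C$ and $s\circ C$ are at distance more than $\gamma k$. Take equally likely groups, with $\mu_A$ uniform on $C$ and $\mu_D$ uniform on $s\circ C$.

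Given $F$, let $\mathbf h(z)\in\cube^k$ list the predictions of the optimal classifiers for the $k$ tasks. The distances from $\mathbf h(z)$ to $C$ and to $s\circ C$ add up to at least $\gamma k$. Therefore
\[
k\big(1-\Adv_{[k]}(F)\big)=\sum_g\ex[\mathrm{dist}(\mathbf h(Z),Y)\mid g]\ge\gamma k\sum_z\min_g\pr[Z=z\mid g]=\gamma k(1-\tau),
\]
where $\tau$ is the total variation distance between the laws of $Z$ in the two groups. For every task and classifier, $\pr[h(Z)=1\mid g]=\frac12(1-\FNR_g+\FPR_g)$. Hence $\tau\le U_i(F)$ for every $i$, and so $\tau\le U_{[k]}(F)$.
\end{enumerate}
\end{proofof}

\begin{proofof}{Theorem~\ref{thm:unknown}}
Write $\lambda=\lambda(k,r)$.
\begin{enumerate}
\item Take an optimal $q$ and average it over all permutations of the coordinates, so that $\ex_u[q\,y_i]=\lambda$ for every $i$. Draw $\xi$ with probability $2^{-k}q(\xi)$, independently of the instance, and release $Z=Y\circ\xi$. The probability that $Z=z$ and $Y_i=\pm1$ in group $g$ is the $\mu_g$-mean of $2^{-k}q(z\circ y)(1\pm y_i)/2$. This function has degree at most $r$, so under an $r$-compatible marginal its mean is the same in both groups. Fairness follows from Claim~\ref{clm:basic}. The classifier $h(z)=z_i$ has $\FPR=\FNR=(1-\lambda)/2$.

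\item Let $p_g(z\mid y)$ be the output distribution of $F$ on $(g,y)$. By Claim~\ref{clm:basic},
\[
\ex_{\mu_A}[f\,p_A(z\mid\cdot)]=\ex_{\mu_D}[f\,p_D(z\mid\cdot)]
\]
for every affine $f$ and all $r$-wise uniform $\mu_A,\mu_D$. Fix $\mu_D=u$, and compare $\mu_A=u$ with $\mu_A=(1+\chi_T)u$, where $|T|>r$. This gives $\ex_u[\chi_Tf\,p_A(z\mid\cdot)]=0$. With $f=1$, all Fourier coefficients of $p_A(z\mid\cdot)$ above degree $r$ vanish. With $f=y_i$, so do those of degree $r$, because $r<k$ and so every $r$-set has the form $T\setminus\{i\}$ with $|T|=r+1$. Thus $p_A(z\mid\cdot)$ has degree at most $r-1$.

Under any $r$-independent marginal, fairness and this degree bound give $\ex[Y_i\mathbf 1_{Z=z}]=\ex_u[y_i\,p_A(z\mid y)]$. Take any classifiers $\mathbf h=(h_1,\dots,h_k)$, and put $\pi_z=\ex_u\,p_A(z\mid\cdot)$. If $\pi_z>0$, the function $y\mapsto p_A(z\mid\mathbf h(z)\circ y)/\pi_z$ is feasible in the definition of $\lambda$. Hence
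\[
\frac1k\sum_ih_i(z)\,\ex[Y_i\mathbf 1_{Z=z}]\le\lambda\pi_z ,
\]
which also holds when $\pi_z=0$. Summing over $z$ proves the bound.

\item \emph{Lower bounds.} The choice $q=\prod_{i<r}(1+y_i)$ gives $\lambda\ge(r-1)/k$. Next, the functions $\varphi_j=\binom kj^{-1/2}\sum_{|T|=j}\chi_T$ are orthonormal. Take $j=\lfloor(r-1)/2\rfloor$ and $q=(\varphi_{j-1}+\varphi_j)^2/2$, which is feasible. The functions $\varphi_{j-1}^2$ and $\varphi_j^2$ are even, so only the cross term contributes to
\[
\ex_u\Big[q\sum_iy_i\Big]=j\sqrt{\tbinom kj\big/\tbinom k{j-1}}=\sqrt{j(k-j+1)} .
\]
Since $r/4\le j\le k/2$, we get $\lambda\ge\sqrt{r/(8k)}\ge\frac13\sqrt{r/k}$.

\emph{Upper bounds.} Let $q$ be optimal. A function $f$ of degree at most $d$ satisfies $\|f\|\le e^d\,\ex_u|f|$ \cite[Theorem 9.22]{odonnell}. By Jensen's inequality and Cauchy--Schwarz,
\[
e^{k\lambda^2/2}\le\ex_u\big[q\,e^{(\lambda/2)\sum_iy_i}\big]\le e^{r}(\cosh\lambda)^{k/2}\le e^{r+k\lambda^2/4}.
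\]
Hence $\lambda\le2\sqrt{r/k}$.

Finally, let $\omega(y)$ count the coordinates equal to $-1$. By Paturi's theorem \cite{paturi} and standard error reduction, there is an absolute constant $C_0\geq1$ with the following property. For each integer $1\le m\le k$, every $\{0,1\}$-valued function of $\omega$ that vanishes for $\omega\ge m$ is uniformly within $1/8$ of a function of degree at most $C_0\sqrt{km}$.

Let $m=\lfloor(k-r)^2/(C_0^2k)\rfloor$, and suppose $m\ge1$. Apply this property to the indicators of the even and of the odd values of $\omega$ below $m$, and subtract. We obtain $Q$ of degree at most $k-r$ with
\[
\big|\chi_{[k]}Q-\mathbf 1_{\omega<m}\big|\le1/4
\]
everywhere. Since $qQ$ has degree less than $k$, we have $\ex_u[qQ\chi_{[k]}]=0$, and so $\ex_u[q\mathbf 1_{\omega<m}]\le1/4$. Therefore
\[
\lambda=1-\frac2k\,\ex_u[q\,\omega]\le1-\frac{3m}{2k}.
\]
This inequality is trivial for $m=0$. It gives the last bound with $c_0=3/(2C_0^2)$.
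\end{enumerate}
\end{proofof}

\begin{proofof}{Claim~\ref{clm:approx}}
The classifier $h(z)=z_i$ has advantage $\rho$, and $\rho\ge\frac14\sqrt{\kappa/k}$ because $\kappa\le4b\ln(k/b)$, as in the proof of Theorem~\ref{thm:match}. Put $f=1\pm y_i$, so that $\|f\|^2=2$. Conditioned on $Y_i=\pm1$, the densities of $Z$ in the two groups, with respect to $u$, differ by $R_\rho^{\mu_A}f-R_\rho^{\mu_D}f$. By Lemma~\ref{lem:smooth}, their total variation distance is at most
\[
\tfrac12\big(\|R_\rho^{\mu_A}f\|+\|R_\rho^{\mu_D}f\|\big)\le\sqrt2\,e^{-b/2}(b/k)^{b/4}\le(b/k)^{b/4}.
\]
This bounds the difference in each of the two error rates, for every classifier.
\end{proofof}

\end{document}
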